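# Sharp PAC-Bayes Rates for the Averaged-Max Adversarial Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Viallard, Vidot, Habrard and Morvant (2021) gave a PAC-Bayesian bound for a majority vote facing the worst of $n$ sampled perturbations of each input. Their bound contains a term that does not vanish as the sample size $m$ grows. We remove this term. For all posteriors simultaneously, the true and empirical averaged-max surrogate risks differ by at most a constant times $\sqrt{(1+\mathrm{KL})\ln(en)\,\Lambda/m}$, plus the usual confidence term. The factor $\Lambda$ is at most doubly logarithmic in $m$. It is a constant as soon as either $m$ or the number of voters is at most polynomial in $n$. Our bound *(i)* avoids the factors $\ln m$ of covering arguments and the factor $\sqrt n$ of contraction arguments, *(ii)* is matched by a lower bound up to $\sqrt\Lambda$, and *(iii)* extends to the worst-case adversarial risk of ensembles of decision trees.

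## 1 Introduction

A classifier that is accurate on clean data can often be fooled by a small change of its input (Szegedy et al., 2014). Majority votes are a natural defense. Even if every voter can be fooled, the attacker has to find one perturbation that fools most of them at once. A generalization bound for robust majority votes should be able to certify this effect.

Viallard et al. (2021) studied the question in the PAC-Bayesian framework (McAllester, 1998). Their main guarantee against an attacker with $n$ attempts, Theorem 7 of their paper, concerns the *averaged-max* risk. Its proof lets the attacker choose a different perturbation for each voter. The price is a total variation term that persists with infinitely many examples, and that is largest when the voters are fooled by different perturbations.

In this paper we keep the maximum over perturbations outside the expectation over voters. The loss is then a nonlinear, nonsmooth function of the posterior, and the usual change of measure no longer applies. The general tools for such losses cost either a factor $\sqrt n$ or powers of $\ln m$. We show that the cost is $\sqrt{\ln n}$, up to a factor that is constant in a wide range of parameters and never exceeds the order $\sqrt{\ln\ln m}$. The proof is a chaining argument in which all the scales share two budgets: the KL divergence of the posterior, and the entropy $\ln n$ of the attacker's choice.

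**Organization of the paper.** Section 2 gives the setting and discusses earlier work. Section 3 states the upper and lower bounds, and Section 4 applies them to decision trees. The proofs are in the Appendix.

## 2 Basics on robust majority votes

### 2.1 General setting

We use the notation of Viallard et al. (2021). Let $X=\mathbb R^d$ and $Y=\{-1,+1\}$, and let $D$ be a distribution on $X\times Y$. The set of allowed noises is $B=\{\epsilon:\|\epsilon\|\le b\}$ with $b>0$. Each example $(x,y)$ comes with a distribution $\omega_{(x,y)}$ on $B$. We write $\mathbf D^n$ for the law of $((x,y),\mathcal E)$, where $(x,y)\sim D$ and $\mathcal E$ consists of $n$ independent draws from $\omega_{(x,y)}$. The learning sample $\mathbf S=\{((x_i,y_i),\mathcal E_i)\}_{i=1}^m$ is i.i.d. from $\mathbf D^n$.

Let $\mathcal H$ be a finite or infinite set of voters $h:X\to[-1,1]$, and let $P$ be a prior on $\mathcal H$. A posterior $Q$ defines the majority vote $H_Q(x)=\operatorname{sign}[\mathbb E_{h\sim Q}h(x)]$, whose margin is $\mathrm{mg}_Q(x,y)=y\,\mathbb E_{h\sim Q}h(x)$. We write $\mathrm{KL}(Q\|P)=\mathbb E_Q\ln\frac{dQ}{dP}$.

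The letters $C$ and $c$ denote positive universal constants that may change from line to line. As usual, we assume that all functions and suprema considered are measurable.

### 2.2 Related works

**Robust mixtures.** The surrogate risk studied below is also the robust risk of a mixture against $n$ corruptions, in the model of Feige et al. (2015). For fixed $n$, they obtained a deviation of order $(\ln|\mathcal H|/m)^{1/4}$. Attias et al. (2022) obtained $\sqrt{n\,\mathrm{VC}(\mathcal H)/m}$ up to logarithmic factors, and asked whether $n$ can be replaced by $\ln n$. Our result does this with the KL divergence, or $\ln|\mathcal H|$, in place of the VC dimension.

Montasser (2026) and Hanneke and Shaeiri (2026) obtain rates that do not depend on the perturbation sets. Their results concern particular bagging algorithms, compared with the best single hypothesis. They do not bound the risk of every posterior.

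**Generalization bounds for maxima.** For $n=1$, the Rademacher complexity of a KL ball of radius $K$ is $O(\sqrt{K/m})$ (Kakade et al., 2008). For general $n$, vector contraction (Maurer, 2016) gives $O(\sqrt{nK/m})$.

A logarithmic dependence on $n$ is usually obtained from the $\ell_\infty$ covering numbers of Zhang (2002), as in multiclass, structured and adversarial learning (Lei et al., 2019; Mustafa et al., 2021, 2022). For a finite $\mathcal H$, this method gives the order
$$\ln m\,\sqrt{\ln|\mathcal H|\,\ln(mn)/m}.$$
To our knowledge, these are the best available rates for our problem. The factor $\ln m$ arises because each scale of Dudley's integral is paid for separately.

**Origins of the techniques.** Our proof borrows the following ideas.

- Coding a posterior by multiplicative updates comes from Zhang (2002), after Littlestone (1988).
- Coding a sample by its index in a shared random sequence is a standard device (Harsha et al., 2007).
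- Using uniform convexity to share a budget between scales comes from generic chaining (Talagrand, 2014; van Handel, 2018). Lee (2023) applied it to sums of maxima, and Audibert and Bousquet (2007) combined chaining with PAC-Bayes.
- The exponential estimate in Lemma 9 is a recursive version of an inequality of Vitale (1996).
- The lower bound uses error-correcting codes in the spirit of Feldman (2016).

## 3 Sharp adversarially robust PAC-Bayes

### 3.1 Averaged-max risks

**Definition 1** (Viallard et al., 2021). The averaged-max risk and its surrogate are
$$A_{\mathbf D^n}(H_Q)=\Pr_{\mathbf D^n}\big(\exists\epsilon\in\mathcal E,\ H_Q(x+\epsilon)\ne y\big),\qquad \overline{A_{\mathbf D^n}}(H_Q)=\mathbb E_{\mathbf D^n}\max_{\epsilon\in\mathcal E}\frac{1-\mathrm{mg}_Q(x+\epsilon,y)}2 .$$
The empirical surrogate $\overline{A_{\mathbf S}}(H_Q)$ is the corresponding average over $\mathbf S$.

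By Markov's inequality, $A_{\mathbf D^n}(H_Q)\le2\,\overline{A_{\mathbf D^n}}(H_Q)$.

### 3.2 The gap in the earlier bound

Theorem 7 of Viallard et al. (2021) states that, with probability at least $1-\delta$, for all $Q$,
$$\overline{A_{\mathbf D^n}}(H_Q)\le\frac1m\sum_{i=1}^m\mathbb E_{h\sim Q}\max_{\epsilon\in\mathcal E_i}\frac{1-y_ih(x_i+\epsilon)}2+\sqrt{\frac{\mathrm{KL}(Q\|P)+\ln\frac{2\sqrt m}\delta}{2m}}.\tag{1}$$
The first term is at least $\overline{A_{\mathbf S}}(H_Q)$, and they bound it by $\overline{A_{\mathbf S}}(H_Q)$ plus a total variation term. The difference can make the guarantee vacuous for a perfectly robust vote.

**Proposition 2.** *For every $n\ge3$ there are $\mathcal H$, $P$ and $\mathbf D^n$ such that, for $Q=P$,*
$$A_{\mathbf D^n}(H_Q)=0,\qquad\overline{A_{\mathbf D^n}}(H_Q)=\overline{A_{\mathbf S}}(H_Q)=1/n,$$
*while the right-hand side of (1) converges almost surely to a limit larger than $0.63$ as $m\to\infty$.*

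### 3.3 PAC-Bayesian bounds without the total variation term

Define
$$K_Q=1+\mathrm{KL}(Q\|P),\qquad M=\min(m,|\mathcal H|),\qquad\Lambda(K)=\ln\Big(e+\frac{\ln(1+M/K)}{\ln(en)}\Big).$$
Our main result is the following.

**Theorem 3.** *For any $\mathbf D^n$, any set of voters $\mathcal H$, any prior $P$, any $m,n\ge1$ and any $\delta\in(0,1)$, with probability at least $1-\delta$ over $\mathbf S$, for all posteriors $Q$ with $K_Q<\infty$,*
$$\Big|\overline{A_{\mathbf D^n}}(H_Q)-\overline{A_{\mathbf S}}(H_Q)\Big|\le C\sqrt{\frac{K_Q\,\ln(en)\,\Lambda(K_Q)}m}+\sqrt{\frac{\ln(1/\delta)}{2m}}.\tag{2}$$

Unlike (1), the resulting upper bound converges to the true surrogate risk. The factor $\Lambda$ behaves as follows.

- If $m\le K_Qn^a$ or $|\mathcal H|\le n^a$ for some $a\ge1$, then $\Lambda(K_Q)\le\ln(e+a)$.
- If $\mathcal H$ is finite, then $\Lambda(K_Q)$ is bounded independently of $m$.
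- In all cases, $\Lambda(K_Q)\le\ln(e+\ln(1+m))$.

The proof approximates $Q$ at the precisions $2^{-t}$, $t=1,2,\dots$ Roughly speaking, scale $t$ uses an amount $K_t$ of the KL divergence and an amount $I_t$ of the uncertainty about the best perturbation, and it costs $\sqrt{K_tI_t/m}$. Since $\sum_tK_t\lesssim K_Q$ and $\sum_tI_t\lesssim\ln n$, the Cauchy–Schwarz inequality removes the number of scales. Lemmas 7–9 make this precise.

The complexity term of (1) does not depend on $n$. The next theorem shows that, once the total variation term is removed, the KL divergence must be multiplied by $\ln n$.

**Theorem 4.** *For all $m\ge2$, $n\ge4$ and $K\ge1$, there are a set $\mathcal H$ of at most $8e^K\log_2n$ binary voters and a distribution $\mathbf D^n$ with the following property. For the uniform prior $P$, with probability at least $c$ over $\mathbf S$, some $Q$ with $\mathrm{KL}(Q\|P)\le K$ satisfies*
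$$\overline{A_{\mathbf D^n}}(H_Q)-\overline{A_{\mathbf S}}(H_Q)\ge c\,\min\Big(1,\sqrt{\frac{K\ln n}m}\Big).$$

Hence, for fixed $a$ and a fixed small $\delta$, the worst-case deviation over a KL ball of radius $K$ has exactly the order $\min(1,\sqrt{K\ln n/m})$ whenever $m\le Kn^a$. For larger $m$, the two theorems differ by the factor $\sqrt{\Lambda(K)}$.

The proof of Theorem 3 also bounds the 0-1 risk without the factor $2$. Let $A^\gamma_{\mathbf S}(H_Q)$ be the fraction of indices $i$ such that $\min_{\epsilon\in\mathcal E_i}\mathrm{mg}_Q(x_i+\epsilon,y_i)\le\gamma$.

**Corollary 5.** *In the setting of Theorem 3, fix $\gamma\in(0,1]$. With probability at least $1-\delta$, for all $Q$ with $K_Q<\infty$,*
$$A_{\mathbf D^n}(H_Q)\le A^\gamma_{\mathbf S}(H_Q)+\frac C\gamma\sqrt{\frac{K_Q\ln(en)\,\Lambda(K_Q)}m}+\sqrt{\frac{\ln(1/\delta)}{2m}}.$$

## 4 Application to decision trees

So far the perturbations are drawn independently of the posterior. Since $n$ enters only through its logarithm, we can also list all the behaviors of the voters on $x+B$. This covers an attacker who knows $Q$ and searches the whole of $B$. Let
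$$R^{\tt ROB}_D(H_Q)=\Pr_{(x,y)\sim D}\big(\exists\epsilon\in B,\ H_Q(x+\epsilon)\ne y\big).$$
For $S\sim D^m$, let $R^{{\tt ROB},\gamma}_S(H_Q)$ be the fraction of examples with $\min_{\epsilon\in B}\mathrm{mg}_Q(x_i+\epsilon,y_i)\le\gamma$.

**Corollary 6.** *Suppose that, for every $x$, the set $\{(h(x+\epsilon))_{h\in\mathcal H}:\epsilon\in B\}$ has at most $n$ elements. Then Theorem 3 and Corollary 5 hold with $B$ in place of $\mathcal E$ and of every $\mathcal E_i$.*

*In particular, let $\mathcal H$ be a finite set of decision trees with constant leaves, whose tests are taken among $s\ge|\mathcal H|$ half-spaces of $\mathbb R^d$. Fix $\gamma\in(0,1]$. With probability at least $1-\delta$, for all $Q$,*
$$R^{\tt ROB}_D(H_Q)\le R^{{\tt ROB},\gamma}_S(H_Q)+\frac C\gamma\sqrt{\frac{K_Q\,d\ln(s+1)}m}+\sqrt{\frac{\ln(1/\delta)}{2m}}.$$

This bound contains no logarithm of $m$, and it holds for every norm and every radius $b$.

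## 5 Conclusion

We have shown that the averaged-max surrogate risk of a majority vote is controlled by its own empirical value. We have determined the rate up to a constant whenever $m/K$ is at most polynomial in $n$.

Two limitations remain. First, we do not know whether $\Lambda$ can be removed in all regimes, although vector contraction shows that it can when $n$ is bounded. Second, our constants are not optimized, so (1) may be numerically smaller on moderate samples. A union bound allows one to use the better of (1) and (2).

# Appendix

Section A proves Proposition 2. Section B proves Theorem 3, Section C proves Theorem 4, and Section D proves the corollaries.

## A Proof of Proposition 2

Let $D$ be concentrated on one example $(x,+1)$, and let $\omega_{(x,+1)}$ be uniform on distinct noises $\epsilon_1,\dots,\epsilon_n$. Take $n$ voters with $h_k(x+\epsilon_l)=-1$ if $k=l$ and $+1$ otherwise. Let $P=Q$ be uniform.

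Every perturbed margin equals $1-2/n>0$, which gives the three stated risks. The $i$-th summand of (1) is the fraction of the $n$ noises that appear in $\mathcal E_i$. Its mean is $1-(1-1/n)^n>1-1/e$, and the law of large numbers concludes. ∎

## B Proof of Theorem 3

We use three known results.

**(F1) Change of measure.** For bounded $\phi$, $\ \mathbb E_Q\phi\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^\phi$.

**(F2) Sudakov–Fernique inequality** (Vitale, 2000; Chatterjee, 2005). Let $(X_u)$ and $(Y_u)$ be finite Gaussian vectors with $\mathbb EX_u=\mathbb EY_u$ and $\mathbb E(X_u-X_v)^2\le\mathbb E(Y_u-Y_v)^2$ for all $u,v$. Then $\mathbb E\max_uX_u\le\mathbb E\max_uY_u$.

**(F3) Infimal convolution inequality** (Bobkov and Götze, 1999; the dual form of Talagrand's transportation inequality). For a standard Gaussian vector $g$ and a Lipschitz function $\phi$,
$$\mathbb E\exp\Big(\inf_{v}\big[\phi(v)+\tfrac12\|g-v\|_2^2\big]\Big)\le\exp\big(\mathbb E\phi(g)\big).$$

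In Sections B.1–B.4 we fix functions $\ell_{ij}:\mathcal H\to[0,1]$ for $i\le m$ and $j\le n$, and a number $K\ge1$. We set
$$z_{ij}(Q)=\mathbb E_Q\ell_{ij},\qquad z_i(Q)=(z_{ij}(Q))_{j\le n},\qquad f_i(Q)=\max_jz_{ij}(Q),\qquad\alpha_t=2^{-t}.$$
The goal is Proposition 10, which bounds the Gaussian width of the vectors $f(Q)\in\mathbb R^m$ over a KL ball.

### B.1 One example at all scales

For $z\in\mathbb R^n$, let $\sigma(z)$ be the distribution $\sigma(z)_j=e^{z_j}/\sum_le^{z_l}$. For an estimate $\hat z\in\mathbb R^n$ of $z$, define
$$\pi_t(\hat z)=\sum_{k\ge1}2^{-k}\sigma(k\hat z/\alpha_t),\qquad\mathrm{err}_t(\hat z,z)=\mathbb E_{j\sim\pi_t(\hat z)}\big[e^{\xi_j^2}\,\mathbf I(|\xi_j|>1)\big],\quad\text{where }\xi=\frac{\hat z-z}{\alpha_t}.$$
Note that $\pi_t(\hat z)$ does not depend on $z$.

Let $\Delta_j=\max z-z_j$ and $G(\tau)=\mathbb E_{j\sim\sigma(\tau z)}\Delta_j$ for $\tau\ge0$. The function $\tau\mapsto\ln\sum_je^{-\tau\Delta_j}$ is convex and nonnegative, equals $\ln n$ at $0$, and has derivative $-G$. So $G$ is continuous, nonnegative and nonincreasing, and $\int_0^\infty G\le\ln n$. Let $k_t(z)\ge0$ be the unique solution $k$ of
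$$G(k/\alpha_t)=k\alpha_t.$$

**Lemma 7.** *There is a universal constant $C_1$ such that the following hold for every $z\in\mathbb R^n$.*

*(i) $\sum_{t\ge1}k_t(z)^2\le3\ln n$.*

*(ii) Let $z',\hat z\in\mathbb R^n$ with $\max z\ge\max z'$. Put $p=\sigma(\hat z/\alpha_t)$, $a=\mathrm{err}_t(\hat z,z)$ and $a'=\mathrm{err}_t(\hat z,z')$. Then*
$$(\max z-\max z')^2\le C_1\Big[\sum_jp_j(z_j-z'_j)^2+\alpha_t^2\big(k_t(z)^2+a+a'\big)\Big].$$

*(iii) Let $\hat z_1,\dots,\hat z_L\in\mathbb R^n$. Put $p_t=\sigma(\hat z_t/\alpha_t)$, $\xi_t=(\hat z_t-z)/\alpha_t$ and $a_t=\mathrm{err}_t(\hat z_t,z)$. Let $\bar w_{tj}=\max_{s\le t}p_{sj}-\max_{s<t}p_{sj}$, an empty maximum being $0$. Then*
$$\sum_{t=1}^L\sum_j\bar w_{tj}(1+\xi_{tj}^2)\le22\ln(en)+10\sum_{t=1}^La_t.$$

**Proof.** Write $k_t=k_t(z)$.

*(i)* Consider the triangles
$$\{(\tau,v):\ 0<\tau\le k_t/\alpha_t,\ \ \alpha_{t+1}^2\tau<v\le\alpha_t^2\tau\}.$$
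They are disjoint, since their ranges of $v/\tau$ are disjoint. They lie under the graph of $G$, since $v\le k_t\alpha_t=G(k_t/\alpha_t)\le G(\tau)$. The $t$-th has area $3k_t^2/8$. Hence $\sum_tk_t^2\le\frac83\ln n$.

*(ii)* Write $\alpha=\alpha_t$, $\xi=(\hat z-z)/\alpha$ and $\xi'=(\hat z-z')/\alpha$. For every distribution $\mu$ on $\{1,\dots,n\}$,
$$\max z-\max z'\le\mathbb E_\mu\Delta+\mathbb E_\mu(z-z').\tag{3}$$
Since $p\le2\pi_t(\hat z)$, we have $\mathbb E_p[e^{\xi^2}\mathbf I(|\xi|>1)]\le2a$. If $a\le1/2$, this gives $p(|\xi|\le1)\ge1/2$ and $\mathbb E_pe^{-\xi}\le e+1$. The identity $p_j=\sigma(z/\alpha)_j\,e^{\xi_j}\,\mathbb E_pe^{-\xi}$ then shows that
$$a\le1/2\ \text{ and }\ |\xi_j|\le1\quad\Longrightarrow\quad p_j\le11\,\sigma(z/\alpha)_j.\tag{4}$$

*Case 1: $a\le1/2$ and $k_t\le1$.* Let $\mu$ be $p$ conditioned on $|\xi|\le1$. Then $\mu\le2p$ and $\mu\le22\,\sigma(z/\alpha)$. Also $G(1/\alpha)\le G(k_t/\alpha)=k_t\alpha$. So the right-hand side of (3) is at most
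$$22k_t\alpha+\big(2\,\mathbb E_p(z-z')^2\big)^{1/2},$$
which proves the claim in this case.

*Case 2: $a>1/2$ or $k_t>1$.* Let $k=\max(1,\lceil k_t\rceil)$, so that $k^2\le4k_t^2+2a$. Put $\mu=\sigma(kz/\alpha)$ and $\nu=\sigma(k\hat z/\alpha)$. Since $\nu\le2^k\pi_t(\hat z)$,
$$\ln\mathbb E_\nu e^{\xi^2}\le\ln\big(2^k(e+a)\big)\le k+1+a,$$
and the same holds for $\xi'$ with $a'$. Let $J=\mathrm{KL}(\mu\|\nu)+k+1+a$. By (F1),
$$\mathbb E_\mu\xi^2\le J,\qquad\mathbb E_\nu\xi^2\le J,\qquad\mathbb E_\mu\xi'^2\le J+a'.$$
The function $\ln(\nu_j/\mu_j)$ equals $k\xi_j$ plus a constant. Therefore
$$\mathrm{KL}(\mu\|\nu)\le\mathrm{KL}(\mu\|\nu)+\mathrm{KL}(\nu\|\mu)=k(\mathbb E_\nu\xi-\mathbb E_\mu\xi)\le2k\sqrt J\le J/2+2k^2.$$
It follows that $J\le8k^2+2a$. Finally, $\mathbb E_\mu\Delta=G(k/\alpha)\le k_t\alpha$ and $z-z'=\alpha(\xi'-\xi)$. So the right-hand side of (3) is at most $\alpha(k_t+\sqrt J+\sqrt{J+a'})$, which proves the claim.

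*(iii)* Order the coordinates so that $z_1\ge\dots\ge z_n$. Then $\sigma(z/\alpha_t)_j\le1/j$ for every $t$. By (4),
$$p_{tj}\le\frac{11}j+p_{tj}\big[\mathbf I(|\xi_{tj}|>1)+\mathbf I(a_t>1/2)\big].$$
The sum over $j$ of the last term is at most $4a_t$. Hence
$$\sum_{t,j}\bar w_{tj}=\sum_j\max_tp_{tj}\le11\ln(en)+4\sum_ta_t.$$
Since $\bar w_{tj}\le p_{tj}$, splitting according to whether $|\xi_{tj}|\le1$ gives $\sum_{t,j}\bar w_{tj}\xi_{tj}^2\le\sum_{t,j}\bar w_{tj}+2\sum_ta_t$. Adding the two bounds concludes. ∎

### B.2 Coding the posteriors

Let $\mathcal N$ be a finite set of posteriors with $\mathrm{KL}(Q\|P)\le K$. A *coded tree* of depth $L$ on $\mathcal N$ consists of:

- partitions $\mathcal T_0=\{\mathcal N\},\mathcal T_1,\dots,\mathcal T_L$ of $\mathcal N$, each refining the previous one;
- code lengths $c_t:\mathcal N\to[0,\infty)$ for $1\le t\le L$, constant on the cells of $\mathcal T_t$, such that
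$$\sum_{T'\in\mathcal T_t,\ T'\subseteq T}e^{-c_t(T')}\le1\qquad\text{for every }T\in\mathcal T_{t-1}.\tag{5}$$

**Lemma 8.** *Let $L\ge1$ and $\eta\in(0,1]$. There is a random coded tree of depth $L$ on $\mathcal N$, with random maps $\hat z_t:\mathcal N\to\mathbb R^{m\times n}$ constant on the cells of $\mathcal T_t$, such that every $Q\in\mathcal N$ satisfies*
$$\frac1m\sum_{i=1}^m\mathrm{err}_t\big(\hat z_{t,i}(Q),z_i(Q)\big)\le\eta\quad\text{for }1\le t\le L,\text{ almost surely},\tag{6}$$
$$\mathbb E\sum_{t=1}^L\alpha_t^2c_t(Q)\le1+8K\ln(e/\eta).\tag{7}$$

**Proof.** For each $Q$ we run a procedure that maintains a distribution $U$ on $\mathcal H$, initially $P$, and emits symbols. In round $t=1,\dots,L$, it repeats the update below as long as
$$\frac1m\sum_i\mathrm{err}_t(z_i(U),z_i(Q))>\eta.$$
It then emits the symbol *stop* and sets $\hat z_t(Q)=z(U)$. The distribution $U$ is carried over to the next round.

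*The update.* Let $\pi$ be the law of $(i,j)$ when $i$ is uniform and $j\sim\pi_t(z_i(U))$. Let $\xi=(z(U)-z(Q))/\alpha_t$. There are a sign $s\in\{\pm1\}$ and an integer $\kappa\ge1$ such that
$$\pi(s\xi_{ij}\ge\kappa)\ge\eta e^{-6\kappa^2}.$$
Indeed, otherwise the average error would be at most $2\eta\sum_{\kappa\ge1}e^{(\kappa+1)^2-6\kappa^2}<\eta$.

Take the first such $(s,\kappa)$ in a fixed order. Draw independent pairs from $\pi$ until one satisfies $s\xi_{ij}\ge\kappa$, and let $N$ be the number of draws. Emit $(s,\kappa,N)$. With the last pair $(i,j)$ and $\theta=4\kappa\alpha_t$, replace $U$ by the distribution $U'\propto e^{-\theta s\ell_{ij}}U$.

*Termination.* By Hoeffding's lemma,
$$\mathrm{KL}(Q\|U')-\mathrm{KL}(Q\|U)=\theta s\,z_{ij}(Q)+\ln\mathbb E_Ue^{-\theta s\ell_{ij}}\le-\theta\alpha_ts\xi_{ij}+\frac{\theta^2}8\le-2\kappa^2\alpha_t^2.$$
Summing over the updates of all the rounds gives
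$$\sum_{\text{updates}}\kappa^2\alpha_t^2\le K/2.\tag{8}$$
So the number of updates is bounded, and (6) holds.

*The tree.* Use one array $(V_{v,l})$ of independent uniform variables for all $Q$. The $l$-th draw of the $v$-th update is obtained by applying the quantile function of $\pi$, for a fixed order of the pairs, to $V_{v,l}$. Since $\pi$ depends only on $U$ and $t$, the array and the emitted symbols determine $U$.

Put two posteriors in the same cell of $\mathcal T_t$ if they emit the same symbols in rounds $1,\dots,t$. Then $\hat z_t$ is constant on these cells.

Give weight $1/2$ to *stop* and weight $1/[4\kappa(\kappa+1)N(N+1)]$ to $(s,\kappa,N)$. These weights sum to one. Let $e^{-c_t(Q)}$ be the product of the weights of the symbols emitted in round $t$. The possible words of a round form a prefix-free set, so (5) holds.

*The code lengths.* Given the past, $N$ is geometric with mean at most $e^{6\kappa^2}/\eta$. By Jensen's inequality, the conditional expected contribution of an update to $c_t$ is at most
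$$\ln(16\kappa^2)+12\kappa^2+2\ln(1/\eta)\le15\kappa^2\ln(e/\eta).$$
Multiply by $\alpha_t^2$, sum over the updates, and use (8). The *stop* symbols add $\sum_t\alpha_t^2\ln2\le1$. This proves (7). ∎

### B.3 A Gaussian comparison along the tree

For $v\in\mathbb R^{m\times n}$ and nonnegative weights $w\in\mathbb R^{m\times n}$, write $\|v\|_w^2=\sum_{i,j}w_{ij}v_{ij}^2$ and $\|w\|_1=\sum_{i,j}w_{ij}$.

**Lemma 9.** *Fix a coded tree of depth $L+1$ on $\mathcal N$ whose last partition consists of singletons. For $1\le t\le L$, let $\hat z_t$ and $w_t\ge0$ be maps $\mathcal N\to\mathbb R^{m\times n}$ that are constant on the cells of $\mathcal T_t$. Let $r_0,\dots,r_L:\mathcal N\to[0,\infty)$ and $V>0$. Assume the following.*

*(a) If $0\le t\le L$ and $Q,Q'$ lie in the same cell of $\mathcal T_t$, then*
$$\|f(Q)-f(Q')\|_2^2\le\sum_{s=1}^t\|z(Q)-z(Q')\|_{w_s(Q)}^2+r_t(Q)^2+r_t(Q')^2.$$

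*(b) At every $Q\in\mathcal N$,*
$$\sum_{t=1}^L\big(\|w_t\|_1+\alpha_t^{-2}\|z-\hat z_t\|_{w_t}^2\big)+\sum_{t=0}^L\alpha_t^{-2}r_t^2\le V.$$

*Then, for a standard Gaussian $g\in\mathbb R^m$ and every $\lambda>0$,*
$$\mathbb E\max_{Q\in\mathcal N}\Big[\langle g,f(Q)\rangle-\frac1\lambda\sum_{t=1}^{L+1}\alpha_t^2c_t(Q)\Big]\le\sqrt{2KV}+2\sqrt V+2\lambda V.\tag{9}$$

**Proof.** Put $\beta_t=\lambda\alpha_t^{-2}$ and $w_{L+1}=\hat z_{L+1}=0$. For $1\le t\le L+1$, let $y_t(Q)\in\mathbb R^{mn+1}$ have the $mn$ coordinates
$$\sqrt{w_{t,ij}(Q)}\,\big(z_{ij}(Q)-\hat z_{t,ij}(Q)\big)$$
and the last coordinate $r_{t-1}(Q)$. By (b), $\sum_t\frac{\beta_t}2\|y_t(Q)\|_2^2\le2\lambda V$.

*Step 1: comparison.* Attach an independent standard Gaussian vector $g_{t,T}\in\mathbb R^{mn+1}$ to each $t\ge1$ and $T\in\mathcal T_t$. Let $T_t(Q)$ be the cell of $\mathcal T_t$ containing $Q$, and put
$$Y_Q=\sum_{t=1}^{L+1}\langle y_t(Q),g_{t,T_t(Q)}\rangle.$$
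Let $Q\ne Q'$, and let $t$ be the last level at which they share a cell. Each level $s\le t$ contributes at least $\|z(Q)-z(Q')\|_{w_s(Q)}^2$ to $\mathbb E(Y_Q-Y_{Q'})^2$. Level $t+1$ contributes at least $r_t(Q)^2+r_t(Q')^2$. By (a) and (F2), replacing $\langle g,f(Q)\rangle$ by $Y_Q$ can only increase the left-hand side of (9).

For $T\in\mathcal T_t$ and $\psi:T\to\mathbb R$, define
$$Z_t(T,\psi)=\max_{Q\in T}\Big[\psi(Q)+\sum_{s>t}\Big(\langle y_s(Q),g_{s,T_s(Q)}\rangle-\frac{\beta_s}2\|y_s(Q)\|_2^2-\frac{c_s(Q)}{\beta_s}\Big)\Big].$$
The left-hand side of (9) is then at most $\mathbb EZ_0(\mathcal N,0)+2\lambda V$.

*Step 2: reduction to a sequential choice.* Define $\Gamma_{L+1}(\{Q\},\psi)=\psi(Q)$ and
$$\Gamma_{t-1}(T,\psi)=\max_{T'\in\mathcal T_t,\ T'\subseteq T}\ \mathbb E\,\Gamma_t\big(T',\psi+\langle y_t,g'\rangle\big),$$
where $g'$ is standard Gaussian. This is the value obtained when each cell must be chosen before its Gaussian vector is revealed. Each $\Gamma_t$ is nondecreasing in $\psi$ and commutes with adding a constant to $\psi$. It is therefore 1-Lipschitz in $\psi$ for the sup norm.

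We show by backward induction that, for all $T\in\mathcal T_t$ and all deterministic $\psi$,
$$\mathbb E\,e^{\beta_tZ_t(T,\psi)}\le e^{\beta_t\Gamma_t(T,\psi)}.\tag{10}$$
For $t=L+1$ this is an equality. Assume it for $t$, and let $T\in\mathcal T_{t-1}$. Bound the maximum over the children $T'$ of $T$ by a sum, and apply (10) conditionally on $g_{t,T'}$. This gives
$$\mathbb E\,e^{\beta_tZ_{t-1}(T,\psi)}\le\sum_{T'}e^{-c_t(T')}\,\mathbb E\exp\Big(\beta_t\Gamma_t\big(T',\psi+\langle y_t,g'\rangle-\tfrac{\beta_t}2\|y_t\|_2^2\big)\Big).$$
For all vectors $y$ and $v$,
$$\langle y,g'\rangle-\frac{\beta_t}2\|y\|_2^2\le\langle y,v\rangle+\frac{\|g'-v\|_2^2}{2\beta_t}.$$
So the last exponent is at most $\inf_v[\phi(v)+\frac12\|g'-v\|_2^2]$, where $\phi(v)=\beta_t\Gamma_t(T',\psi+\langle y_t,v\rangle)$ is Lipschitz. By (F3) and (5),
$$\mathbb E\,e^{\beta_tZ_{t-1}(T,\psi)}\le e^{\beta_t\Gamma_{t-1}(T,\psi)}.$$
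Since $\beta_{t-1}\le\beta_t$, Jensen's inequality gives (10) for $t-1$. In particular, $\mathbb EZ_0(\mathcal N,0)\le\Gamma_0(\mathcal N,0)$.

*Step 3: the value of the sequential choice.* Unfold the definition of $\Gamma_0$, choosing a maximizing child at each level. We obtain independent standard Gaussian vectors $g_1,\dots,g_{L+1}$ and a random $Q^*\in\mathcal N$ such that $T_t(Q^*)$ is a function of $g_1,\dots,g_{t-1}$, and
$$\Gamma_0(\mathcal N,0)=\mathbb E\sum_t\langle y_t(Q^*),g_t\rangle.$$
By the Cauchy–Schwarz inequality and (b), the last coordinates contribute at most $(V\sum_{t\ge0}\alpha_t^2)^{1/2}\le2\sqrt V$.

The arrays $w_t(Q^*)$ and $\hat z_t(Q^*)$ are functions of $g_1,\dots,g_{t-1}$. So the terms containing $\hat z_t$ have mean zero. What remains is $\mathbb E\,\mathbb E_{h\sim Q^*}W(h)$, where
$$W(h)=\sum_{t,i,j}\sqrt{w_{t,ij}(Q^*)}\;\ell_{ij}(h)\,g_{t,ij}.$$
For fixed $h$, this is a sum of conditionally Gaussian martingale increments whose conditional variances add up to at most $V$. Hence $\mathbb Ee^{\theta W(h)}\le e^{\theta^2V/2}$ for all $\theta>0$. By (F1) and Jensen's inequality,
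$$\mathbb E\,\mathbb E_{h\sim Q^*}W(h)\le\inf_{\theta>0}\Big(\frac K\theta+\frac{\theta V}2\Big)=\sqrt{2KV}.$$
Combining the three steps proves (9). ∎

### B.4 The Gaussian width of a KL ball

**Proposition 10.** *For a standard Gaussian $g\in\mathbb R^m$,*
$$\mathbb E\sup_{Q:\ \mathrm{KL}(Q\|P)\le K}\langle g,f(Q)\rangle\le C\sqrt{mK\ln(en)\,\Lambda(K)}.$$

**Proof.** Let $L=\lceil\log_2(2+M/K)\rceil$ and $\eta=\min(1,\ln(en)/L)$. Then
$$\alpha_L^2ML\le K,\qquad L\eta\le\ln(en),\qquad\ln(e/\eta)\le3\Lambda(K).\tag{11}$$

*Reduction to a finite set.* Let $F=\{f(Q):\mathrm{KL}(Q\|P)\le K\}$. For $t\ge1$, the set $F$ contains an $\alpha_t$-net for the sup norm with at most $(3/\alpha_t)^M\le e^{2Mt}$ points. If $M=m$, this is the volume bound in $[0,1]^m$. If $M=|\mathcal H|$, it is the volume bound in $\ell_1^M$, because $f$ is 1-Lipschitz from $\ell_1$ to $\ell_\infty$.

Approximate each point of $F$ in these nets for $t\ge L$. The difference between its approximations at levels $t$ and $t+1$ has Euclidean norm at most $2\alpha_t\sqrt m$, and takes at most $e^{4M(t+1)}$ values. By the Gaussian maximal inequality, replacing $F$ by its net at level $L$ costs at most
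$$\sum_{t\ge L}2\alpha_t\sqrt{8mM(t+1)}\le C\alpha_L\sqrt{mML}\le C\sqrt{mK}.$$
Let $\mathcal N$ contain one posterior for each point of that net, so that $\ln|\mathcal N|\le2ML$.

*The tree.* Apply Lemma 8 to $\mathcal N$, independently of $g$. Add a last level of singletons with $c_{L+1}=\ln|\mathcal N|$. By (7) and (11), every $Q\in\mathcal N$ satisfies
$$\mathbb E\sum_{t=1}^{L+1}\alpha_t^2c_t(Q)\le CK\Lambda(K).\tag{12}$$

For each $Q$ and $i$, form the weights $\bar w_{tj}$ of Lemma 7(iii) from $\hat z_{1,i}(Q),\dots,\hat z_{L,i}(Q)$, and put $w_{t,ij}(Q)=C_1\bar w_{tj}$. These weights are constant on the cells of $\mathcal T_t$, and
$$\sum_{s\le t}w_{s,ij}\ge C_1\,\sigma(\hat z_{t,i}/\alpha_t)_j.$$
Put $r_0^2=m$ and, for $1\le t\le L$,
$$r_t(Q)^2=C_1\alpha_t^2\sum_{i=1}^m\Big[k_t(z_i(Q))^2+\mathrm{err}_t\big(\hat z_{t,i}(Q),z_i(Q)\big)\Big].$$

Assumption (a) of Lemma 9 is trivial for $t=0$. For $t\ge1$, it follows by summing Lemma 7(ii) over $i$, exchanging $Q$ and $Q'$ whenever $f_i(Q)<f_i(Q')$. By Lemma 7(i), Lemma 7(iii) and (6), the sum in (b) is at most $Cm(\ln(en)+L\eta)$. By (11), assumption (b) therefore holds almost surely with a deterministic $V=Cm\ln(en)$.

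*Conclusion.* Let $Q_g$ maximize $\langle g,f(Q)\rangle$ over $\mathcal N$. It is independent of the tree, so (12) also holds for $Q_g$. Apply Lemma 9 to each realization of the tree, bound the maximum from below by its value at $Q_g$, and average over the tree. This gives
$$\mathbb E\langle g,f(Q_g)\rangle\le\sqrt{2KV}+2\sqrt V+2\lambda V+CK\Lambda(K)/\lambda.$$
Taking $\lambda=\sqrt{K\Lambda(K)/V}$ concludes. ∎

### B.5 From the Gaussian width to the theorem

We prove a slightly more general statement, which only requires the pairs $((x_i,y_i),\mathcal E_i)$ to be i.i.d. Write $\mathcal E_i=\{\epsilon^i_1,\dots,\epsilon^i_n\}$ and take
$$\ell_{ij}(h)=\tfrac12\big(1-y_ih(x_i+\epsilon^i_j)\big).$$
Then $\overline{A_{\mathbf S}}(H_Q)=\frac1m\sum_if_i(Q)$. Let $\varphi:[0,1]\to[0,1]$ be $\vartheta$-Lipschitz with $\vartheta\ge1$, and let
$$\mathrm{gap}(Q)=\mathbb E\,\varphi(f_1(Q))-\frac1m\sum_i\varphi(f_i(Q)),$$
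where the expectation is taken with $Q$ fixed.

Symmetrization costs a factor $2$, scalar contraction a factor $\vartheta$, and passing from Rademacher to Gaussian variables a factor $\sqrt{\pi/2}$ (Ledoux and Talagrand, 1991). So Proposition 10 gives, for either sign,
$$\mathbb E\sup_{\mathrm{KL}(Q\|P)\le K}\pm\,\mathrm{gap}(Q)\le C\vartheta\sqrt{K\ln(en)\Lambda(K)/m}.$$

Take $K=2^k$ for an integer $k\ge0$. Changing one example changes the supremum by at most $1/m$. By McDiarmid's inequality, with probability at least $1-\delta2^{-k-2}$, it exceeds its mean by at most
$$\sqrt{\frac{(k+2)\ln2+\ln(1/\delta)}{2m}}\le\sqrt{\frac Km}+\sqrt{\frac{\ln(1/\delta)}{2m}}.$$
Take a union bound over $k$ and the two signs. Given $Q$, choose $k$ with $K_Q\le2^k<2K_Q$, and note that $\Lambda$ is nonincreasing. With probability at least $1-\delta$, for all $Q$,
$$|\mathrm{gap}(Q)|\le C\vartheta\sqrt{\frac{K_Q\ln(en)\Lambda(K_Q)}m}+\sqrt{\frac{\ln(1/\delta)}{2m}}.\tag{13}$$
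Theorem 3 is the case where $\varphi$ is the identity. ∎

## C Proof of Theorem 4

Let $s=\lfloor\log_2n\rfloor\ge2$, $v=\lfloor K/\ln2\rfloor\ge1$ and $N=\min(vs,m)\ge2$.

By Hoeffding's inequality, a Hamming ball of radius $2s$ contains at most a fraction $e^{-s}$ of $\{\pm1\}^{8s}$. A greedy choice therefore gives a code $\mathrm{Enc}:\{0,1\}^s\to\{\pm1\}^{8s}$ whose words are at pairwise distance at least $2s$.

*The distribution.* Choose a set $I$ of $N$ pairs $(r,l)\in\{1,\dots,v\}\times\{1,\dots,s\}$. Let $D$ be uniform on $N$ points $x_{r,l}$, $(r,l)\in I$, at pairwise distance larger than $2b$ and all labeled $+1$. Choose distinct noises $\epsilon_u\in B$ for $u\in\{0,1\}^s$. At $x_{r,l}$, the noise is uniform on $\{\epsilon_u:u_l=1\}$.

*The voters.* For $a\in\{1,\dots,8s\}$ and $\theta\in\{\pm1\}^v$, set
$$h_{a,\theta}(x_{r,l}+\epsilon_u)=-\theta_r\,\mathrm{Enc}(u)_a,$$
and extend these to distinct binary functions on $X$. There are $8s2^v\le8e^K\log_2n$ voters.

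*The posteriors.* Given $u^1,\dots,u^v\in\{0,1\}^s$, let $Q$ be uniform on the $8s$ voters $h_{a,\theta}$ that satisfy $\theta_r=\mathrm{Enc}(u^r)_a$ for all $r$. Then $\mathrm{KL}(Q\|P)=v\ln2\le K$.

The loss $\frac12(1-\mathrm{mg}_Q)$ at $x_{r,l}+\epsilon_u$ is the fraction of coordinates on which $\mathrm{Enc}(u)$ and $\mathrm{Enc}(u^r)$ agree. It is $1$ if $u=u^r$, and at most $3/4$ otherwise. Let $F(r,l)$ be the expected maximum of this loss over $n$ noises drawn at $x_{r,l}$.

- If $u^r_l=0$, the noise $\epsilon_{u^r}$ is never drawn, so $F(r,l)\le0.75$.
- If $u^r_l=1$, it is drawn with probability $1-(1-2^{1-s})^n\ge1-e^{-2}$, so $F(r,l)\ge0.85$.

*The deviation.* Let $\hat p(r,l)$ be the frequency of $x_{r,l}$ in the sample, and let $W=\sum_I|1/N-\hat p|$. Choose $u^r_l=1$ exactly when $(r,l)\in I$ and $\hat p(r,l)<1/N$. The resulting $Q$ depends only on $x_1,\dots,x_m$. For $Z=\overline{A_{\mathbf D^n}}(H_Q)-\overline{A_{\mathbf S}}(H_Q)$,
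$$\mathbb E[Z\mid x_1,\dots,x_m]=\sum_I\Big(\frac1N-\hat p\Big)(F-0.8)\in\Big[\frac W{20},W\Big],\qquad\mathrm{Var}(Z\mid x_1,\dots,x_m)\le\frac1m.$$

Each count $m\hat p$ is binomial, with variance $\varsigma^2\in[m/(2N),m/N]$. Its fourth central moment is at most $3\varsigma^4+\varsigma^2\le5\varsigma^4$. By Hölder's inequality, its mean absolute deviation is at least $\varsigma/\sqrt5$. Hence $\mathbb EW\ge\sqrt{N/(10m)}$. By the Cauchy–Schwarz inequality, $\mathbb EW^2\le N/m$. Therefore
$$\mathbb EZ\ge\frac1{64}\sqrt{N/m},\qquad\mathbb EZ^2\le2N/m.$$
Since $\mathbb EZ/2\le\mathbb E[Z\,\mathbf I(Z\ge\mathbb EZ/2)]$, the Cauchy–Schwarz inequality gives
$$\Pr(Z\ge\mathbb EZ/2)\ge\frac{(\mathbb EZ)^2}{4\,\mathbb EZ^2}\ge2^{-15}.$$
Finally, $N\ge c\min(m,K\ln n)$. ∎

## D Proofs of Corollaries 5 and 6

**Corollary 5.** Apply (13) to the function $\varphi$ that equals $0$ on $[0,(1-\gamma)/2]$, equals $1$ on $[1/2,1]$, and is affine in between. It is $(2/\gamma)$-Lipschitz. If some perturbation of example $i$ is misclassified, then $f_i(Q)\ge1/2$ and $\varphi(f_i(Q))=1$. If all its perturbed margins exceed $\gamma$, then $\varphi(f_i(Q))=0$. ∎

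**Corollary 6.** For each $x$, fix a list $\mathcal E(x)$ of $n$ noises, possibly with repetitions, that realizes all the vectors $(h(x+\epsilon))_{h\in\mathcal H}$, $\epsilon\in B$. For every $Q$, the margins attained on $\mathcal E(x)$ are exactly those attained on $B$. The pairs $((x_i,y_i),\mathcal E(x_i))$ are i.i.d., so (13) applies. This proves the first statement.

For the second, $s$ half-spaces of $\mathbb R^d$ produce at most $\sum_{k\le d}\binom sk\le(s+1)^d$ membership patterns, and the pattern determines the output of every tree. So we may take $n=(s+1)^d$. Since $M\le|\mathcal H|\le s$, we have $\Lambda(K_Q)\le\ln(e+1)$. Moreover, $\ln(en)\le3d\ln(s+1)$. ∎
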